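\documentclass[a4paper,12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}

\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bT{\mathbb T}
\def\bX{\mathbb X}
\def\cA{\mathcal A}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE\bf Which Smooth Execution Models\\ Have Robust Optimal Strategies?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{Schied} showed that, under linear price impact and a time-averaged risk criterion, one liquidation rule is optimal for every square-integrable martingale price. We ask which other cost functions have such a rule. We consider one asset and smooth running costs that are strictly convex in the trading rate, allow arbitrarily fast trading in one direction, and have minimizing short extremals. Suppose that the price affects the extremals in every time interval. We prove that law-independent optimal rules exist for all short orders and small price ranges if and only if the cost can be transformed into one of two normal forms, one quadratic and one logarithmic. Next we consider time-homogeneous analytic costs that are affine in one price and allow the trader to rest at position zero. Here, robustness of liquidation at a single deadline already forces the quadratic form, unless the extremals ignore the price. We obtain a similar rigidity theorem for portfolios with analytic, price-independent cross-impact.
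\end{abstract}

\section{Introduction}

There are two reasons to ask the question in the title. One comes from trading and the other from control theory.

A trader who executes a large order knows little about the law of future prices. For geometric Brownian motion, \cite{GS} found an optimal strategy that reacts to the price, and \cite{Schied} proved that the same function of the price path is optimal for every square-integrable martingale. He pointed out that his argument needs linear temporary impact. He also noted a second robust example, a multiplicative model whose optimal strategy is deterministic. This leaves open whether robustness is a common property that has only been verified in tractable cases, or whether these examples are nearly all there is.

In control theory, this robustness is a form of certainty equivalence: the trader may act as if the price will stay at its current value. Since \cite{Simon} and \cite{Theil}, the standard sufficient condition has been linear-quadratic structure. This condition is not necessary when the randomness enters only through the cost. In a one-period problem, every proper scoring rule for the mean gives an example \citep{Savage}. We show that the dynamic problem with a fuel constraint is far more rigid.

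Our main result, Theorem \ref{MainThm}, concerns smooth running costs $L(t,x,\dot x,S)$ for one asset, where $S$ is a martingale of any finite dimension. We assume strict convexity in $\dot x$, rates that are unbounded in a fixed direction, and that short extremals are minimizers. No functional form is imposed. For analytic or time-homogeneous costs, the theorem shows that there are exactly three ways of being robust for all short orders and small price ranges. In the first, the extremals ignore the price, as in the multiplicative model. In the second, the model is linear-quadratic in a suitable position variable. In the third, it is logarithmic, and the optimal rule is the familiar one of trading in proportion to the expected remaining volume. The third class reacts to $S$ only if the cost depends explicitly on time.

Theorems \ref{LiqThm} and \ref{MultiThm} assume robustness only for complete liquidation at one deadline, which is the problem treated by \cite{Schied}. They give converses to his theorem within classes of time-homogeneous analytic models, for one asset and for portfolios.

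Section \ref{Background} reviews earlier work and poses the problems. Section \ref{Results} contains the definitions and results. Section \ref{Heuristics} explains informally why just two normal forms appear, and Section \ref{Proofs} contains the proofs.

\section{Background and problem formulation}\label{Background}

In the model of \cite{AC}, a trader with position $x_t$ trades at the price $S_t+\eta\dot x_t+\gamma(x_t-x_0)$. When the unaffected price $S$ is a martingale, the criterion of \cite{GS} reduces to
\begin{equation}\label{GSEq}
\bE\Big[\int_0^T\big(\dot x_t^2+\nu^2x_t^2+\lambda S_tx_t\big)\,dt\Big],\qquad x_0=X,\quad x_T=0.
\end{equation}
By \citet[Theorem 1]{Schied}, the minimizer for $\nu>0$ is
\begin{equation}\label{GSRule}
x_t^*=\sinh(\nu(T-t))\bigg[\frac X{\sinh(\nu T)}-\frac\lambda{2\nu}\int_0^t\frac{S_r\,dr}{1+\cosh(\nu(T-r))}\bigg],
\end{equation}
whatever the law of the square-integrable martingale $S$. In the multiplicative model discussed in Remark 3 of that paper, the running cost is $S_te^{\gamma x_t+\eta\dot x_t}(\dot x_t+\lambda x_t)$. Here $S_t$ can be replaced by $S_T$ under the expectation, and the problem becomes deterministic.

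Further sufficient conditions are known. \cite{BDG} treat displaced diffusions, and \cite{LS} obtain robustness under linear transient impact. For other quadratic costs, the solutions of \cite{BSV}, \cite{LN} and \cite{AJN} depend on the law of the signal only through conditional expectations. \citet[Proposition 2.2]{BB} show that deterministic strategies suffice for costs $S_t\dot x_t+f(t,x_t,\dot x_t)$ when the drift is deterministic. \cite{AJK} find deterministic optimizers for power-law impact with certain random coefficients. For nonlinear systems with small noise, deterministic replanning is known to be approximately optimal \citep{Mohamed}.

We have not found corresponding necessary conditions in the literature. Linearity of permanent or transient impact has been derived from a different axiom, the absence of price manipulation; see \cite{HS} and \cite{Lee}. That axiom allows nonlinear temporary impact.

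We therefore replace \eqref{GSEq} by a general criterion
\begin{equation}\label{CostEq}
\bE\Big[\int_{t_0}^TL(t,x_t,\dot x_t,S_t)\,dt\Big],\qquad x_{t_0}=X,\quad x_T=Y.
\end{equation}
We call $S$ the price, although its components may also describe liquidity or forecasts of volume.

\begin{description}
\item[First problem:] For which $L$ does every order have an optimal rule that is independent of the law of the martingale $S$?
\item[Second problem:] What can be said about $L$ if this is known only for complete liquidation, $Y=0$, at one deadline $T$?
\end{description}

We study both problems for short orders and small price ranges. This avoids questions of global existence, and it weakens the hypotheses of our necessity results.

\section{Main results}\label{Results}

Let $\bT$ and $\bX$ be open intervals of times and positions, and let $\Sigma\subset\bR^d$ be open and convex. The allowed triples $(t,x,v)$ of time, position and rate form an open set $\cA\subset\bT\times\bX\times\bR$. We assume that its sections $\{v\,|\,(t,x,v)\in\cA\}$ are nonempty intervals, and that they are all unbounded below or all unbounded above. This covers unrestricted trading and pure selling. A \emph{model} is a function $L\in C^\infty(\cA\times\Sigma)$ with $L_{vv}>0$. It is \emph{time-homogeneous} if $L$ and the sections of $\cA$ do not depend on $t$.

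An \emph{order} is a quadruple $(t_0,X;T,Y)$ with $t_0<T$. A \emph{trajectory} is a Lipschitz path with these endpoints for which $(t,x_t,\dot x_t)$ stays a.e.\ in a compact subset of $\cA$. A \emph{strategy} is an adapted process whose paths are trajectories with a common compact set. Given a compact convex set $B\subset\Sigma$, a \emph{rule} is a measurable nonanticipative map from c\`adl\`ag $B$-valued paths to trajectories, again with a common compact set. A rule is \emph{robust} if it minimizes \eqref{CostEq} over all strategies for every c\`adl\`ag $B$-valued martingale, on any filtered probability space.

Fix $\pi=(\bar t,\bar x,\bar v,\bar s)\in\cA\times\Sigma$. An order is \emph{$\eps$-short} if
$$|t_0-\bar t|<\eps,\qquad|X-\bar x|<\eps,\qquad\Big|\frac{Y-X}{T-t_0}-\bar v\Big|<\eps,\qquad T-t_0<\eps.$$
A statement holds \emph{for short orders near $\pi$} if, for some $\eps>0$, it holds for all $\eps$-short orders and for $B=\{s\,|\,|s-\bar s|\le\eps\}$. The model is \emph{locally robust} if short orders near every $\pi$ have robust rules.

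For a constant price $s$, the Euler--Lagrange equation is $\ddot x=\alpha(t,x,\dot x,s)$, where
$$\alpha:=\frac{L_x-L_{vt}-vL_{vx}}{L_{vv}}.$$
The average rate on $[t,t+\tau]$ of the solution starting from $(t,x,v)$ is a smooth function of $(t,x,v,\tau,s)$ that equals $v$ at $\tau=0$. By the implicit function theorem, each short order near $\pi$ is thus executed by exactly one solution with initial rate close to $\bar v$. We call it the \emph{short extremal}. We will use the following condition at $\pi$.

\begin{description}
\item[(M)] For short orders near $\pi$ and constant prices in $B$, the short extremal is the unique trajectory of minimal cost.
\end{description}

Condition (M) holds if $L$ is convex in $(x,v)$ on a convex domain. In general, Weierstrass's field theory shows that the short extremal is the unique minimizer among trajectories in a fixed neighborhood of $\bar x$. So (M) only says that large excursions in a short time do not pay. It therefore also holds if $L$ is bounded below by a superlinear function of $|v|$, or if the allowed rates are locally bounded on one side.

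A model is \emph{price-blind} if $\alpha_s\equiv0$. It is \emph{price-sensitive} if there is no open time interval on which $\alpha_s$ vanishes identically. Every real-analytic model and every time-homogeneous model is one or the other.

A \emph{null term} is a function $N=G_t+vG_x+g(t,s)$, where $g$ and $G(t,x,s)$ are smooth and $G$ is affine in $s$. Its expected integral is the same for all strategies; see \eqref{TowerEq}. An example is the cash flow $sv$. We say that $L$ is \emph{equivalent} to $\widetilde L$ if
$$L(t,x,v,s)=\widetilde L(t,\zeta,\zeta_t+v\zeta_x,s)+N$$
for a null term $N$ and a smooth change of position variable $z=\zeta(t,x)$ with $\zeta_x\ne0$. Our normal forms are
\begin{align}
\widetilde L(t,z,\dot z,s)&=\tfrac12c(s)\big(\dot z^2+k(t)z^2\big)+\ell(t,s)z,&&\dot z\in\bR,\label{Quad}\\
\widetilde L(t,z,\dot z,s)&=-\theta(t,s)\log(-\dot z),&&\dot z<0.\label{Log}
\end{align}
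All coefficients are smooth, $c$ and $\theta$ are positive, and $c,\ell,\theta$ are affine in $s$.

We first record the robust rules. This is the easy direction. Parts (a) and (b) adapt arguments of \cite{Schied}, and part (c) is a version of the consumption rule for logarithmic utility \citep{Merton}.

\begin{proposition}\label{RulesProp}
Fix an order $(t_0,X;T,Y)$ and a compact convex set $B\subset\Sigma$.
\begin{enumerate}
\item[\rm(a)] If $L$ is affine in $s$, then a trajectory that is optimal for every constant price in $B$ is a robust rule.
\item[\rm(b)] In the model \eqref{Quad}, let $j$ solve $\ddot\jmath=kj$ with $j(T)=0$ and $\dot\jmath(T)=-1$. Suppose that $j>0$ on $[t_0,T)$, and let $\bar z$ be the solution of the same equation with $\bar z_{t_0}=X$ and $\bar z_T=Y$. Then the following rule is robust:
$$z_t^*=\bar z_t-j(t)\int_{t_0}^t\frac{b(r,S_r)}{c(S_r)j(r)}\,dr,\qquad b(t,s):=\frac1{j(t)}\int_t^Tj(r)\ell(r,s)\,dr.$$
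\item[\rm(c)] In the model \eqref{Log} with $X>Y$, the following rule is robust:
$$z_t^*=Y+(X-Y)\exp\Big(-\int_{t_0}^t\frac{\theta(r,S_r)}{\Theta(r,S_r)}\,dr\Big),\qquad\Theta(t,s):=\int_t^T\theta(r,s)\,dr.$$
\end{enumerate}
\end{proposition}

For $c=2$, $k=\nu^2$ and $\ell=\lambda s$, part (b) gives \eqref{GSRule}. We can now answer the first problem.

\begin{theorem}\label{MainThm}
Let $L$ be a model that satisfies {\rm(M)} at every point.
\begin{enumerate}
\item[\rm(a)] If $L$ is price-blind, it is locally robust if and only if it is affine in $s$ up to a function of $(t,s)$.
\item[\rm(b)] If $L$ is price-sensitive, it is locally robust if and only if it is equivalent to \eqref{Quad} or to \eqref{Log}.
\end{enumerate}
In both parts, the necessity remains true if the rules are only required to be optimal for continuous martingales.
\end{theorem}

The hypothesis is local, but the conclusion is global: one normal form and one change of variable serve on all of $\cA\times\Sigma$.

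\begin{corollary}\label{HomCor}
Let $L$ be time-homogeneous, not price-blind, and satisfy {\rm(M)} at every point. Then $L$ is locally robust if and only if it is equivalent to \eqref{Quad} with $\zeta$, $k$ and $\ell$ independent of time.
\end{corollary}

\begin{remark}[The logarithmic model]
Let $\theta(t,S_t)$ be the rate of market volume. Up to terms that do not depend on the strategy, the integral of \eqref{Log} is the relative entropy of the volume curve with respect to the trader's own selling curve. Moreover, $\Theta(t,S_t)$ is the expected remaining volume. So the rule in Proposition \ref{RulesProp}(c) sells the remaining order at the relative rate ``current volume over expected remaining volume''. This rule is exactly optimal for every law of the martingale $S$.\hfill$\diamondsuit$
\end{remark}

\begin{remark}[Nonlinear and random impact]
The proof of Theorem \ref{MainThm} gives a simple necessary condition: $\Lambda:=\sqrt{L_{vv}}\,\alpha_s$ must depend on $(t,s)$ only.

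For $L=f(v)+U(x)+\lambda sx$ with $\lambda\neq0$ and $v<0$, we have $\Lambda=\lambda/\sqrt{f''(v)}$. Hence $f(v)=|v|^{1+\delta}$ with $\delta>0$ can be locally robust only if $\delta=1$. By \eqref{qConst} and \eqref{Expansion} below, liquidation orders with one deadline suffice for this conclusion.

Now let the impact coefficient $\eta$ be a second martingale. The model $\eta v^2+\lambda sx$ has the form \eqref{Quad}, so one rule is optimal for every joint law of price and liquidity with values in $B$. Adding $\kappa x^2$ with a constant $\kappa>0$ destroys local robustness, because $\Lambda$ then depends on $x$.\hfill$\diamondsuit$
\end{remark}

We turn to the second problem. A model is \emph{robust for liquidation} if there is one point $\pi=(T,0,0,\bar s)\in\cA\times\Sigma$ at which (M) holds and near which every short order of the form $(t_0,X;T,0)$ has a rule that is optimal for all continuous $B$-valued martingales. In particular, the trader must be allowed to rest at position zero.

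\begin{theorem}\label{LiqThm}
Let $d=1$, and let $L=L_0(x,v)+sL_1(x,v)$ be a time-homogeneous, real-analytic model that is robust for liquidation. Then $L$ is price-blind, or it is equivalent to \eqref{Quad} with $\zeta$, $k$ and $\ell$ independent of time.
\end{theorem}

The same definitions apply to portfolios $x\in\bR^n$. Here we take $\cA=\bT\times\bX\times\mathbb V$, where $\bX,\mathbb V\subset\bR^n$ are open convex neighborhoods of the origin.

\begin{theorem}\label{MultiThm}
Let $d=n$ and $L=f(x,v)+s\cdot x$, where $f$ is real analytic and $f_{vv}$ is positive definite. If $L$ is robust for liquidation, then $f(x,v)=Q(x,v)+\nabla G(x)\cdot v$ for a polynomial $Q$ of degree two and a smooth function $G$.
\end{theorem}

\begin{remark}[The hypotheses of Theorem \ref{LiqThm}]
One cannot drop affinity in the price, time homogeneity, or the possibility of resting. With $\tau=T-t$ and $s>0$, the respective counterexamples are
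\begin{align*}
L&=\frac{(1+2sx^2)^2}{1+sx^2}\,v^2,&G&=\frac{x^2+sx^4}\tau,\\
L&=v^2+y^4+sy,\quad y:=x+\tau v,&G&=\frac{x^2}\tau,\\
L&=-\log(-v)+\frac{sx^2}{v^2},\quad v<0,&G&=-\tau\log x.
\end{align*}
In each case $G$ is affine in $s$. With $\phi=x\sqrt{1+sx^2}$ and $\kappa=-v/x$, the expression $L+G_t+vG_x$ equals
$$(\phi_xv+\phi/\tau)^2,\qquad y^2/\tau^2+y^4+sy,\qquad-\log\kappa+s\kappa^{-2}+\tau\kappa,$$
respectively. Its minimum over $v$ does not depend on $x$. As in the proof of Proposition \ref{RulesProp}, the minimizing rate therefore defines a robust rule for liquidation at $T$. None of the three models is price-blind or equivalent to a normal form.\hfill$\diamondsuit$
\end{remark}

\begin{remark}[What is not covered]
We do not classify smooth models that are price-blind during some time intervals and not during others. Nor do we classify portfolio models outside the class of Theorem \ref{MultiThm}, such as those with fewer price factors than assets, or models with transient impact.\hfill$\diamondsuit$
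\end{remark}

\section{Heuristic derivation of the normal forms}\label{Heuristics}

This section is not used in the proofs. Let $V(t,x,s)$ be the minimal cost of completing an order if the price stays at $s$, and take $d=1$. A robust rule must be optimal if the price stops moving, so it must use the feedback associated with $V$. When the price does move, It\^o's formula adds the term $\frac12V_{ss}(t,x_t,S_t)\,d\langle S\rangle_t$. A trader who knows the future volatility can exploit this term unless it is independent of the position. We thus expect robustness to mean
$$V_{ssx}=0.$$

To see what this says about $L$, let $y$ be the derivative of an extremal with respect to $s$, multiplied by $\sqrt{L_{vv}}$. It vanishes at both endpoints and solves a forced oscillator equation $\ddot y=Ky+\Lambda$, where $K$ is the curvature defined in \eqref{Invariants}. If $L$ is affine in $s$, then $V_{ss}=\int\Lambda y\,dt$. For this to be independent of the order, $\Lambda$ and $K$ should depend on neither position nor rate.

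Such homogeneity suggests a two-parameter group of symmetries that moves any pair of endpoints to any nearby pair. There are two Lie algebras of dimension two. The abelian one acts on \eqref{Quad} by adding solutions of $\ddot z=kz$. The non-abelian one acts on \eqref{Log} by increasing affine maps of $z$. Both actions change the cost only by null terms. The proof below obtains the two forms directly from $\Lambda$ and $K$.

\section{Proofs}\label{Proofs}

\noindent{\bf Proof of Proposition \ref{RulesProp}:} If $F$ is affine in $s$, then conditioning at time $t$ gives
\begin{equation}\label{TowerEq}
\bE\Big[\int_{t_0}^TF(t,x_t,\dot x_t,S_t)\,dt\Big]=\bE\Big[\int_{t_0}^TF(t,x_t,\dot x_t,S_T)\,dt\Big],
\end{equation}
provided that the coefficients of $F$ are integrable along the strategy. Taking $F=L$ proves (a). For $F=G_t+vG_x$, the integral on the right depends only on the endpoints and on $S_T$. So null terms can be ignored.

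In (b), put $y=z-\bar z$. The cost changes by a null term when $z$ is replaced by $y$. Let $\rho=\dot\jmath/j$ and $G=-\frac12c\rho y^2+by$. From $\dot\rho=k-\rho^2$ and $b_t=-\ell-\rho b$ we get
$$\widetilde L(t,y,\dot y,s)+G_t+\dot yG_y=\frac c2\Big(\dot y-\rho y+\frac bc\Big)^2-\frac{b^2}{2c}.$$
Every strategy satisfies $y_t=O(T-t)$. Hence the added terms are bounded, and $G\to0$ as $t\uparrow T$. By \eqref{TowerEq}, their expected integral does not depend on the strategy. The rule $z^*$ makes the square vanish, and its rate is bounded because $b/j$ is bounded.

In (c), put $y=z-Y$, $\kappa=-\dot y/y$ and $G=-\Theta\log y$. Then
$$\widetilde L+G_t+\dot yG_y=-\theta\log\kappa+\Theta\kappa.$$
The right-hand side is minimized by $\kappa=\theta/\Theta$, and the minimum depends only on $(t,s)$. For every strategy, $y_t/(T-t)$ is bounded above and away from zero. So the added terms are integrable, $G\to0$ as $t\uparrow T$, and \eqref{TowerEq} applies again. Finally, $\theta/\Theta=(T-t)^{-1}+O(1)$ uniformly on $B$. Hence $z^*_T=Y$, and $\dot z^*$ stays in a compact subset of $(-\infty,0)$.\qed

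\bigskip

We now prepare the necessity proofs. Fix a terminal point $(T,Y)$. Let $w(t,x,s)$ and $V(t,x,s)$ be the initial rate and the cost of the short extremal from $(t,x)$ to $(T,Y)$, and put $p=L_v(t,x,w,s)$. The Euler--Lagrange equation and the first variation formula give
\begin{equation}\label{FieldEq}
w_t+w_xw=\alpha(t,x,w,s),\qquad V_x=-p,\qquad V_t=p\cdot w-L(t,x,w,s).
\end{equation}
The next lemma holds for any number of assets.

\begin{lemma}\label{AffineLemma}
Assume {\rm(M)} at $\pi$, and let $\eps$ be small. Suppose that all $\eps$-short orders ending at $(T,Y)$ have rules that are optimal for all continuous $B$-valued martingales. Then $p_{ss}(t,x,s)=0$ whenever $(t,x;T,Y)$ is $\eps$-short and $s$ lies in the interior of $B$.
\end{lemma}

\noindent{\bf Proof:} Let $\xi$ be the short extremal from $(t,x)$ for the price $s$. Extend it backward to a time $t_0<t$ so close to $t$ that it is still the short extremal of an $\eps$-short order. Consider the rule for this order. By (M), it maps the constant path $s$ to $\xi$.

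Take $e$ with $s\pm e\in B$, and let $\delta>0$ be small. Let $S$ be a continuous martingale on the segment between $s-e$ and $s+e$ that equals $s$ until time $t$ and is absorbed at an endpoint by time $t+\delta$. It can be obtained by stopping and time-changing a Brownian motion. Each endpoint has probability $1/2$.

For $x'$ near $x$, let $W(x')$ be the cost on $[t_0,t]$, at the price $s$, of the path $r\mapsto\xi_r+\frac{r-t_0}{t-t_0}(x'-x)$. Put
$$\Psi(x')=W(x')+\tfrac12V(t,x',s+e)+\tfrac12V(t,x',s-e).$$
The rule is nonanticipative, so it follows $\xi$ until time $t$. Its cost and displacement on $[t,t+\delta]$ are $O(\delta)$. Applying (M) from time $t+\delta$ on, we see that its expected cost is at least $\Psi(x)-O(\delta)$.

A competing strategy follows the above path to $x'$, then the short extremal for $s$ until $t+\delta$, and then the short extremal for the revealed price. Its expected cost is $\Psi(x')+O(\delta)$. Letting $\delta\downarrow0$ shows that $x$ is a local minimum of $\Psi$. Since the gradient of $W$ at $x$ is $p(t,x,s)$, it follows that
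$$p(t,x,s)=\tfrac12p(t,x,s+e)+\tfrac12p(t,x,s-e)$$
for all small $e$. This proves the lemma.\qed

\bigskip

Suppose that $p_{ss}=0$ and $L_{ss}=0$, and write $m=L_{vv}$. Differentiating the last identity in \eqref{FieldEq} gives $V_{ts}=p_s^\top w-L_s$. Since $p_s=L_{vs}+mw_s$, a second differentiation gives $V_{tss}=w_s^\top mw_s$. But $V_{xss}=0$, so
\begin{equation}\label{qConst}
w_s^\top\,m(t,x,w,s)\,w_s\quad\text{is independent of }x.
\end{equation}

For one asset, we introduce the operator $D=\partial_t+v\partial_x+\alpha\partial_v$ and the functions
\begin{equation}\label{Invariants}
\begin{gathered}
\mu=m^{-1/2},\qquad I=\mu_v,\qquad K=\alpha_x-\tfrac12D\alpha_v+\tfrac14\alpha_v^2,\\
\Lambda=\alpha_s/\mu,\qquad\beta=m_s/m.
\end{gathered}
\end{equation}
The last two take values in $\bR^d$. The functions $K$ and $I$ are analogues of the curvature and the Cartan scalar of a Finsler surface, and the second identity in \eqref{Structure} below is the analogue of a classical Bianchi identity; see \citet[Chapter 4]{BCS}.

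For a fixed terminal point we evaluate these functions at $v=w$ and put
$$q=w_s/\mu,\qquad R=w_x-\tfrac12\alpha_v.$$
A prime denotes $\partial_t+w\partial_x$. Since $q$ is continuous, \eqref{qConst} implies $q_x=0$.

We also regard $w$, $p$ and $q$ as functions of $(t,x,u,\tau,s)$, where $\tau=T-t$ and $u=(Y-x)/\tau$. They are smooth up to and including $\tau=0$, and $O(\tau^i)$ will mean $\tau^i$ times a smooth function of these variables. Subscripts $t$ and $x$ on $w,p,q,R$ always refer to fixed $(T,Y)$. In the new variables, this $x$-derivative is $\partial_x-\tau^{-1}\partial_u$.

\begin{lemma}\label{IdentityLemma}
In every one-asset model,
\begin{gather}
K_v=\tfrac12(\alpha_{vx}-D\alpha_{vv}),\qquad D^2I=KI-\mu K_v,\qquad D\beta=I\Lambda-\mu\Lambda_v,\label{Structure}\\
q'=\Lambda-Rq,\qquad R'=K-R^2,\label{Riccati}\\
w=u-\frac\tau2\alpha+O(\tau^2),\qquad q=-\frac\tau2\Lambda-\frac{\tau^2}6D\Lambda+O(\tau^3).\label{Expansion}
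\end{gather}
In \eqref{Riccati} and \eqref{Expansion}, functions of $v$ are evaluated at $v=w$.
\end{lemma}

\noindent{\bf Proof:} We use the commutation rules
$$\partial_vD=D\partial_v+\partial_x+\alpha_v\partial_v,\qquad\partial_xD=D\partial_x+\alpha_x\partial_v,\qquad\partial_sD=D\partial_s+\alpha_s\partial_v.$$
The first gives the formula for $K_v$. Applied to the Euler--Lagrange equation $DL_v=L_x$, it also gives $Dm=-\alpha_vm$, that is, $D\mu=\frac12\alpha_v\mu$. Differentiating this in $v$ and in $x$ yields
$$DI=\tfrac12\alpha_{vv}\mu-\tfrac12\alpha_vI-\mu_x,\qquad D\mu_x=\tfrac12\alpha_{vx}\mu+\tfrac12\alpha_v\mu_x-\alpha_xI.$$
Applying $D$ to the first equation and substituting both, we obtain
$$D^2I=KI+\tfrac12\mu(D\alpha_{vv}-\alpha_{vx}).$$
Differentiating $D\log\mu=\frac12\alpha_v$ in $s$ gives $-\frac12D\beta+I\Lambda=\frac12(\mu\Lambda)_v$. This proves \eqref{Structure}.

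Differentiating the first identity in \eqref{FieldEq} gives
$$(w_s)'=\alpha_s+(\alpha_v-w_x)w_s,\qquad(w_x)'=\alpha_x+\alpha_vw_x-w_x^2.$$
On functions evaluated at $v=w$, the prime acts as $D$. Hence \eqref{Riccati} follows.

Finally, Taylor's formula gives $u=w+\frac\tau2\alpha+\frac{\tau^2}6D\alpha+O(\tau^3)$. Differentiating in $s$ at fixed $u$, we get
$$0=\Big(1+\frac\tau2\alpha_v+O(\tau^2)\Big)w_s+\frac\tau2\alpha_s+\frac{\tau^2}6(D\alpha_s+\alpha_v\alpha_s)+O(\tau^3).$$
Thus $w_s=-\frac\tau2\alpha_s-\frac{\tau^2}6(D\alpha_s-\frac12\alpha_v\alpha_s)+O(\tau^3)$. The expression in parentheses equals $\mu D\Lambda$, which proves \eqref{Expansion}.\qed

\bigskip

\noindent{\bf Proof of Theorem \ref{MainThm}:} We begin with sufficiency. In (a), the short extremal does not depend on $s$, so (M) and Proposition \ref{RulesProp}(a) apply. In (b), the condition $j>0$ holds for short orders. The rules of Proposition \ref{RulesProp}(b) and (c) then differ in rate from the average rate of the order by $O(T-t_0)$, uniformly over price paths. When transformed back to $x$, they therefore stay in a compact subset of $\cA$. They are optimal because every strategy for $L$ transforms into a strategy for the normal form.

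For necessity, we use only the conclusion $p_{ss}=0$ of Lemma \ref{AffineLemma}.

\medskip\noindent\emph{Step 1: $L$ is affine in $s$.} By \eqref{Expansion},
$$p=L_v(t,x,u,s)-\frac\tau2(m\alpha)(t,x,u,s)+O(\tau^2).$$
So $L_v$ and $m\alpha=L_x-L_{vt}-vL_{vx}$ are affine in $s$, and hence so is $L_x$. The time sections of $\cA$ are connected, so $L_{ss}$ depends only on $(t,s)$. After subtracting a function of $(t,s)$ we may assume $L_{ss}=0$. This proves (a), and \eqref{qConst} now gives $q_x=0$.

\medskip\noindent\emph{Step 2: $\Lambda$ and $K$ depend only on $(t,s)$.} By \eqref{Expansion}, $q_x=\frac12\Lambda_v(t,x,u,s)+O(\tau)$. Hence $\Lambda_v\equiv0$. The expansion then becomes
$$q=-\frac\tau2\Lambda-\frac{\tau^2}6(\Lambda_t+u\Lambda_x)+O(\tau^3),$$
so that $q_x=-\frac\tau3\Lambda_x+O(\tau^2)$. Thus $\Lambda=\Lambda(t,s)$.

Both $m$ and $m\alpha$ are affine in $s$, so $\Lambda$ is analytic in $s$. Price sensitivity therefore implies that the open set $\mathcal O=\{(t,s)\,|\,\Lambda(t,s)\ne0\}$ is dense.

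Let $(t,s)\in\mathcal O$, and fix any $(x,u)$ with $(t,x,u)\in\cA$. For small $\tau>0$ we have $q\ne0$. By \eqref{Riccati}, $Rq=\Lambda-q_t$, so $R$ is locally independent of $x$. The same then holds for $K(t,x,w,s)=R_t+R^2$. This means that
$$K_x+w_xK_v=0\qquad\text{at }(t,x,w,s).$$
As $\tau\downarrow0$, we have $w\to u$ and $\tau w_x\to-1$. Hence $K_v=0$ for all $(x,u)$, and then also $K_x=0$. By density, $K=K(t,s)$ everywhere.

\medskip\noindent\emph{Step 3: the dichotomy.} Since $m\alpha$ and $m$ are affine in $s$, we have $\alpha_{s_is_j}=-\beta_i\alpha_{s_j}-\beta_j\alpha_{s_i}$. Consequently
$$\partial_{s_j}\Lambda_i=-\tfrac12\beta_j\Lambda_i-\beta_i\Lambda_j.$$
If $\Lambda_i\ne0$, the case $j=i$ determines $\beta_i$ from $\Lambda$ and its derivatives, and the other cases then determine each $\beta_j$. So $\beta$ depends only on $(t,s)$, first on $\mathcal O$ and then everywhere. Fix $s_0\in\Sigma$. It follows that
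\begin{equation}\label{Factor}
m(t,x,v,s)=c(t,s)\,m(t,x,v,s_0),
\end{equation}
where $c$ is positive and affine in $s$. The last identity in \eqref{Structure} now reads
\begin{equation}\label{BetaEq}
I\Lambda=\beta_t.
\end{equation}
Hence $I=I(t,s)$ as well, and the second identity in \eqref{Structure} becomes $I_{tt}=KI$.

The function $\mu$ is positive, and it is affine in $v$ with slope $I$. The sections of $\cA$ are unbounded in a fixed direction, so $I$ cannot change sign. A zero of $I(\cdot,s_0)$ is therefore a double zero, and then $I(\cdot,s_0)\equiv0$ by uniqueness for $I_{tt}=KI$. In view of \eqref{Factor}, either $I\equiv0$ or $I$ vanishes nowhere.

In both cases we use the following observation. If $a_0(t,x,s)$ and $a_1(t,x,s)$ are affine in $s$, then $a_0+a_1v$ is a null term plus a function $U(t,x,s)$ that is affine in $s$. Indeed, one can take $G=\int a_1\,dx$ and $U=a_0-G_t$.

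\medskip\noindent\emph{Step 4: the case $I\equiv0$.} By \eqref{BetaEq}, $\beta_t=0$. So $c=c(s)$ and $m=c(s)m_0(t,x)$. Choose $\zeta$ with $\zeta_x=\sqrt{m_0}$. Then $L$ is equivalent to $\frac12c(s)\dot z^2+U(t,z,s)$ with $U$ affine in $s$.

The transformed momentum is $(p-G_x)/\zeta_x$, which is again affine in $s$. The local computations of Step 2 therefore apply to the transformed model. There we have $\alpha=U_z/c$, $K=\alpha_z$ and $\Lambda=\sqrt c\,\alpha_s$. Hence $\alpha_{zz}=0$ and $\alpha_{zs}=0$, so that $U_z=c(s)k(t)z+\ell(t,s)$. The function $\ell$ is affine in $s$ because $U$ and $c$ are. This gives \eqref{Quad}.

\medskip\noindent\emph{Step 5: the case $I\ne0$.} By \eqref{Factor} we can write $\mu=I\omega$, where $\omega=v-a(t,x)$ has constant sign and $a$ does not depend on $s$. Moreover, $\theta:=I^{-2}$ is affine in $s$. Since $m=\theta/\omega^2$, we have, up to a null term,
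$$L=-\theta(t,s)\log|\omega|+U(t,x,s).$$
Put $\varphi=U_x/\theta$. The Euler--Lagrange equation gives
$$\alpha=a_t+va_x+\Big(\frac{\theta_t}\theta+a_x\Big)\omega+\varphi\omega^2.$$
But $\alpha_s=I\Lambda\omega$ is linear in $\omega$, so $\varphi=\varphi(t,x)$. By \eqref{Structure},
$$0=K_v=a_{xx}-(a\varphi)_x-\varphi_t.$$
This is the integrability condition for the system
$$\psi_x=-\varphi,\qquad\psi_t=a\varphi-a_x,$$
which therefore has a solution on the rectangle $\bT\times\bX$. These two equations in turn imply the integrability condition for
$$\zeta_x=e^\psi,\qquad\zeta_t=-ae^\psi.$$
For $z=\zeta(t,x)$ we have $\dot z=e^\psi\omega$, and so
$$L=-\theta\log|\dot z|+(U+\theta\psi).$$
The last term is independent of $x$. Replacing $\zeta$ by $-\zeta$ if necessary, we obtain \eqref{Log}.\qed

\bigskip

\noindent{\bf Proof of Corollary \ref{HomCor}:} Here $\beta_t=0$, so \eqref{BetaEq} gives $I\equiv0$. In Step 4, both $\zeta$ and $U$ can be chosen independent of time. Sufficiency is part of Theorem \ref{MainThm}.\qed

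\bigskip

\noindent{\bf Proof of Theorem \ref{LiqThm}:} Assume that $L$ is not price-blind. We use only the terminal point $(T,0)$, so that $x=-\tau u$. The functions $w$ and $q$ are analytic in $(u,\tau,s)$ near $(0,0,\bar s)$. By Lemma \ref{AffineLemma} and \eqref{qConst}, $q=q(\tau,s)$.

\medskip\noindent\emph{Step 1: the price matters at position zero.} We have $R=-1/\tau+O(1)$, and \eqref{Riccati} reads
$$\Lambda(-\tau u,w,s)=-q_\tau+Rq.$$
The map $(u,\tau)\mapsto(-\tau u,w)$ has Jacobian determinant $u$ at $\tau=0$. So if $q\equiv0$, then $\Lambda$ vanishes on an open set, and $L$ is price-blind by analyticity.

Hence $q=q_i(s)\tau^i+O(\tau^{i+1})$ for some $i\ge1$ with $q_i\not\equiv0$, and
$$\Lambda(-\tau u,w,s)=-(i+1)q_i(s)\tau^{i-1}+O(\tau^i).$$
If $i\ge2$, then setting $\tau=0$ shows that $\Lambda(0,\cdot,\cdot)\equiv0$. Setting $u=0$ then gives $q_i\equiv0$, a contradiction. So $i=1$, and $\Lambda(0,v,s)=\Lambda_0(s):=-2q_1(s)$. From now on we restrict $s$ to an interval on which $\Lambda_0\ne0$. By analyticity, the identities that we derive extend to all $s$.

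\medskip\noindent\emph{Step 2: the cost is quadratic in the rate at position zero.} The equation $p_{ss}=0$ says that $mw_{ss}+2m_sw_s+m_vw_s^2=0$. In terms of $q=w_s/\mu$, this is
\begin{equation}\label{qsEq}
\frac{q_s}q=Iq-\frac32\beta,
\end{equation}
where $I$ and $\beta$ are evaluated at $(-\tau u,w,s)$. The left-hand side is independent of $u$. Letting $\tau\downarrow0$, we find that $\beta(0,u,s)=\beta_0(s)$.

The coefficient of $\tau$ on the right-hand side is therefore $-\frac12I\Lambda_0+\frac32u\beta_x$, evaluated at $(0,u,s)$. At this point, the last identity in \eqref{Structure} gives $u\beta_x=I\Lambda_0$. So the coefficient equals both $u\beta_x$ and $I\Lambda_0$. It is independent of $u$ and vanishes at $u=0$. Hence $I(0,\cdot,s)\equiv0$.

Evaluating \eqref{qsEq} at $u=0$ now gives $q_s/q=-\frac32\beta_0$. Thus
\begin{equation}\label{TwoDeadlines}
I(x,w,s)\,q(\tau,s)=\tfrac32\big(\beta(x,w,s)-\beta_0(s)\big).
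\end{equation}

\medskip\noindent\emph{Step 3: the cost is quadratic in the rate everywhere.} We use extremals that overshoot the target. Since $\alpha_s(0,0,s)\ne0$, we may shrink the interval of prices so that $\alpha(0,0,s)\neq0$. Fix $s$, take a sufficiently short extremal from position $0$ to position $0$, and extend it slightly backward. Its second derivative does not vanish, so both of its zeros are simple. They persist under small changes of the initial state.

We thus obtain an open set of states $(x,v)$ near the origin whose extremals reach zero after two different short times $\tau_1<\tau_2$. By time homogeneity, either zero can be placed at $T$. So \eqref{TwoDeadlines} holds with $w=v$ for both $\tau_1$ and $\tau_2$. Since $q_1(s)\neq0$, we have $q(\tau_1,s)\ne q(\tau_2,s)$. It follows that $I=0$ and $\beta=\beta_0(s)$ on this open set, and hence everywhere by analyticity. Therefore $m=c(s)m_0(x)$ with $c$ affine.

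\medskip\noindent\emph{Step 4: the position cost.} We pass to the variable $\int_0^x\sqrt{m_0}$, which we again call $x$, and drop a null term. Then $L=\frac12c(s)v^2+U(x,s)$ and $\alpha=\alpha(x,s)$. The function $q$ is unchanged by this transformation. So $w_s=\chi(\tau,s)$ is independent of $x$, and $\chi=\chi_1\tau+O(\tau^2)$ with $\chi_1\ne0$.

Put $\phi=\alpha_{xs}$. Differentiating the first identity in \eqref{FieldEq} gives
$$\chi w_{xx}=\phi,\qquad(w_{xx})'+3w_xw_{xx}=\alpha_{xx}.$$
Eliminating $w_{xx}$, we obtain
$$w\phi_x+\Big(3w_x+\frac{\chi_\tau}\chi\Big)\phi=\chi\alpha_{xx}.$$
Fix $s$. If the Taylor series of $\phi$ begins with $\phi_ix^i$, then the left-hand side has the leading term $-(i+2)\phi_i(-u)^i\tau^{i-1}$. If that of $\alpha_{xx}$ begins with $a_lx^l$, then the right-hand side has the leading term $\chi_1a_l(-u)^l\tau^{l+1}$. In particular, if one of the two functions vanishes identically, so does the other. If neither does, we need both $i=l$ and $i=l+2$, which is impossible. Hence $\alpha_{xs}\equiv\alpha_{xx}\equiv0$, and $U_x=c(s)kx+\ell(s)$.\qed

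\bigskip

\noindent{\bf Proof of Theorem \ref{MultiThm}:} Again $x=-\tau u$. Let $\xi$ be the short extremal from $(t,x)$ to $(T,0)$, and put
$$\Gamma:=V_s=\int_t^T\xi_r\,dr.$$
This function is analytic in $(u,\tau,s)$, and $\Gamma=\frac\tau2x+O(\tau^3)$. Hence $\Gamma_x=\frac\tau2\mathrm{Id}+O(\tau^2)$. We have $mw_s=p_s=-\Gamma_x^\top$. So $w_s$ is invertible for small $\tau>0$, and $\Gamma_x$ is independent of $s$ by Lemma \ref{AffineLemma}. By \eqref{qConst}, the matrix
$$C:=\Gamma_x\,m(x,w)^{-1}\,\Gamma_x^\top$$
is independent of $x$. Dividing by $\tau^2$ and letting $\tau\downarrow0$ shows that $m(0,\cdot)$ is constant. Evaluating $C$ at $x=0$ then shows that $C=C(\tau)$. Therefore
$$m(x,w)=\Gamma_x^\top C(\tau)^{-1}\Gamma_x$$
is independent of $s$. Since $w_s$ is invertible, $m_v$ vanishes on an open set, and hence everywhere. The last display now says that, for each small $\tau$, the map $x\mapsto\Gamma$ is a local isometry from the metric $m(x)$ to a constant metric.

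Composing one of these isometries with an affine map, we get an analytic coordinate $z$ near the origin in which the metric is the constant $m(0)$ and $x=\Phi(z)=z+O(|z|^2)$. Local isometries between constant metrics are affine. So
$$\Gamma=\Gamma_0(\tau,s)+\Gamma_1(\tau)z,\qquad\Gamma_0=O(\tau^3),\qquad\Gamma_1=\tfrac\tau2\mathrm{Id}+O(\tau^2),$$
with analytic coefficients. Along extremals, $\frac d{dt}\Gamma=-\Phi(z)$. In the coordinate $z$, the rate of the short extremal is therefore
\begin{equation}\label{wFormula}
\widetilde w=\Gamma_1^{-1}\big(\partial_\tau\Gamma_0+(\partial_\tau\Gamma_1)z-\Phi(z)\big).
\end{equation}
This equals $H(z)/\tau$ plus an analytic function of $(\tau,z,s)$, where $H(z)=z-2\Phi(z)$.

Write $f=\frac12\dot z^\top m(0)\dot z+a(z)\cdot\dot z+U(z)$ and $F=a_z^\top-a_z$. The Euler--Lagrange equation is
\begin{equation}\label{ELMulti}
m(0)\big(\widetilde w_t+\widetilde w_z\widetilde w\big)=F(z)\widetilde w+\nabla U(z)+\Phi_z^\top s.
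\end{equation}
By analyticity, it holds for the expression \eqref{wFormula} for all small $z$ and all small $\tau\ne0$. The coefficient of $\tau^{-2}$ gives $H+H_zH=0$.

Now $H=-z+O(|z|^2)$. Suppose that $H_i$ is its lowest nonzero homogeneous term of degree $i\ge2$. By Euler's identity, the term of degree $i$ in $H+H_zH$ is $-iH_i$, a contradiction. Hence $H=-z$ and $\Phi(z)=z$, so $m$ is constant.

By \eqref{wFormula}, $w$ is now affine in $x$, and $w_s$ is independent of $x$. Differentiating \eqref{ELMulti} in $s$ shows that $Fw_s$ is independent of $x$, so $F$ is constant. Then \eqref{ELMulti} shows that $\nabla U$ is affine. These identities extend to all of $\bX$ by analyticity. Since $\bX$ is convex and $F$ is constant, $a$ is the sum of a linear map and a gradient. This proves the theorem.\qed

\end{document}
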